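\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\1}{{\bf 1}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\fin}{\hfill$\square$\bigskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

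\begin{document}
\begin{center}
{\Large\bf The optimal rate for the magnetizations\\[2mm]
of the diluted perceptron model}

\vspace{0.5cm}

Claude. Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\begin{abstract}
We compare $m$ magnetizations of the $N$-spin diluted perceptron with
independent copies of their limit. In an explicit high temperature
region, the transportation distance is $O(m^{3/2}/N)$ for all $m\le N$,
in place of the known $O(m^3/N)$. For each bounded continuous potential
that is not even, we prove a matching lower bound for $m\ge2$ and large
$N$, when the density and the inverse temperature are at most one and
their product is small. In that regime the distance tends to zero if and
only if $m=o(N^{2/3})$.
\end{abstract}

\section{Introduction}

The limiting behavior of diluted spin glasses at high temperature is well
understood. The cavity method of \cite[Chapter 7]{Tb} and
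\cite[Chapter 6]{Tm} shows that finitely many magnetizations become
independent, with a common law solving a fixed point equation, and
\cite{BCS} extends the replica symmetric solution to general spins and a
wider range of parameters. Less is known about the number of
magnetizations for which this description stays accurate.

\vspace{0.3cm}

We study this question for the diluted perceptron of M\'arquez-Carreras,
Rovira and Tindel \cite{MRT}. Fix $\al\in(0,1]$, $\ga>0$ and a bounded
continuous function $u$, and put $M=\lfloor\al N\rfloor$. The Hamiltonian
on $\{-1,1\}^N$ is
\begin{equation}\label{ham}
-H_{N,M}(\si)=\sum_{k\le M}u\Big(\sum_{i\le N}g_{i,k}\,\ga_{i,k}\,\si_i\Big),
\end{equation}
where the $g_{i,k}$ are standard Gaussian, the $\ga_{i,k}$ are Bernoulli
with parameter $p=\ga/N$, and all these variables are independent. We
write $\langle\cdot\rangle$ for the Gibbs average and
$X_i=\langle\si_i\rangle$ for the magnetizations. Probability measures on
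$[-1,1]^m$ are compared through the transportation distance
$$
d(\nu,\nu')=\inf\E\sum_{i\le m}|Z_i-Z_i'|,
$$
the infimum running over the couplings of $Z\sim\nu$ and $Z'\sim\nu'$.
The limiting law $\mu_{\al,\ga}$ of $X_1$ is constructed in \cite{MRT},
and Theorem 3.5 there states that, at high temperature,
\begin{equation}\label{old}
\cD(N,m):=d\big(\cL(X_1,\dots,X_m),\mu_{\al,\ga}^{\otimes m}\big)
\le\frac{Km^3}{N}.
\end{equation}
The same exponent appears in \cite{Tb,Tm} for interactions of fixed
arity, and we know of no improvement of it.

\vspace{0.3cm}

The bound (\ref{old}) tends to zero for $m=o(N^{1/3})$. One might expect
the true rate to be $m^2/N$, since this is the order of the number of
pairs, among $m$ spins, that occur in a common term of (\ref{ham}). That
birthday rate is the sharp one in the finite de Finetti theorem
\cite{DF}, and the range $m=o(\sqrt N)$ also arises in the discussion of
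sparse interactions in \cite{AL}. We show that the rate is in fact
$m^{3/2}/N$. Thus the magnetizations can be coupled with independent
variables, at a vanishing total cost, even when many of the spins
interact directly. The approximation breaks down at $m\asymp N^{2/3}$ for
another reason: a covariance of order $1/N$ shifts the standard deviation
of a sum of $m$ terms by an amount of order $m^{3/2}/N$.

\vspace{0.3cm}

The closest precedent is the sharp propagation of chaos of Lacker
\cite{L}. His relative entropy bound of order $(m/N)^2$ for mean field
diffusions corresponds, through a transportation inequality, to the same
rate. There each pair of particles interacts with strength $1/N$. Here
the interactions are rare and of order one, and we have no regularity
information on the joint law of the $X_i$. Rates for subsamples of
dependent network data are studied in \cite{Sub}, where bounded average
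degree is covered for sample means.

Our upper bound rests on a multiscale discretization, a classical tool
for transportation distances (see \cite{WB}). At each scale we show that
the neighborhoods of $m$ sites reveal little about the empirical
distribution of all the sites. For a fixed set of independent inputs this
principle is due to Galicza and Pete \cite{GP}, and the adaptive form we
need is in the spirit of the revealment inequalities of \cite{OSSS,SS}.
The main difficulty is to sum over the scales while the neighborhoods
grow exponentially. For the lower bound, the difficulty is to show that
the covariances do not cancel.

\vspace{0.3cm}

Put $\osc(u)=\sup u-\inf u$ and $\la=1-e^{-\osc(u)}$. The results are
arranged in three sections.
\begin{itemize}
\item Section \ref{local} approximates the magnetizations by local
functions of the disorder, and proves a conditional variance bound for
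sums of such functions.
\item Section \ref{upper} shows that if $\la(\al\ga^2)^3<1$, then
$$
\cD(N,m)\le\frac{Km^{3/2}}{N},\qquad 1\le m\le N.
$$
This region contains the one where (\ref{old}) was proved (Remark
\ref{rregion}), and it includes every temperature when $\al\ga^2\le1$.
\item Section \ref{lower} treats $u=\beta u_0$, where $u_0$ is bounded,
continuous and not even. If $\al,\beta\in(0,1]$ and $\al\beta$ is small
in terms of $u_0$ and $\ga$, then for large $N$
$$
\cD(N,m)\ge\frac{c\,m^{3/2}}{N},\qquad 2\le m\le N.
$$
The same holds with any product measure in place of
$\mu_{\al,\ga}^{\otimes m}$, so a finite size correction of the order
parameter cannot improve the rate.
\end{itemize}

\section{Local approximations}\label{local}

The following assumption is in force throughout.

\begin{hypothesis}\label{hyp}
We have $\la(\al\ga^2)^3<1$.
\end{hypothesis}
Since $\la<1$, we can fix $D>1$ and $\ep>0$ such that
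\begin{equation}\label{De}
\al\ga^2\le D,\qquad \la D\le\ep<D^{-2}.
\end{equation}
We take $N\ge\max(4,2\ga,1/\al)$, and we let $R$ be the smallest integer
with $\ep^R\le1/N$. In this section, unless stated otherwise, $K$ denotes
a constant that depends only on $\ga$, $D$, $\ep$ and the order $q$ of
the moment being estimated.

Let $\cG$ be the bipartite graph on the {\it sites} $i\le N$ and the
{\it patterns} $k\le M$, with an edge of weight $g_{i,k}$ whenever
$\ga_{i,k}=1$. For a vertex $v$, let $B_r(v)$ be the ball of radius $2r$
around $v$, viewed as a rooted weighted graph, and let $b_r(v)$ be its
number of vertices. For a site $i$, this ball is determined by reading
the pairs $(j,k)$ that have an endpoint within distance $2r-1$ of $i$.
Let $X_i^r$ be the magnetization of $i$ when only the patterns of
$B_r(i)$ are kept in (\ref{ham}). In particular $X_i^0=0$.

\begin{definition}
A family $f=(f_i)_{i\le N}$ is $r$-local if $f_i$ is a measurable
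function, the same for every $i$, of the isomorphism class of $B_r(i)$.
We write $S(f)=\sum_{i\le N}f_i$.
\end{definition}
When a quantity indexed by the sites is summed over a ball, only the
sites of the ball are counted. The main estimate of the section is the
following.

\begin{theorem}\label{tvar}
For each $r\ge1$ there is a random variable $\Lambda_r\ge1$, with
$\|\Lambda_r\|_q\le KD^{2r}$ for all $q\ge1$, with the following
property. Let $f$ be $r$-local and square integrable, and let $\cA_n$ be
generated by $B_r(1),\dots,B_r(n)$, where $n\le N$. Then
$$
\Var\big(\E[S(f)\,|\,\cA_n]\big)\le Kn\,\cE_r(f),
\quad\mbox{where}\quad
\cE_r(f)=\E\Big[\Lambda_r|f_1|\sum_{j\in B_{2r}(1)}|f_j|\Big].
$$
\end{theorem}

Before proving it, we check that the magnetizations are nearly local.
Let $W_r(i)$ be the number of self-avoiding paths with $2r-1$ edges that
start at $i$, and set
$$
\omega_r(i)=2\min\big(1,\la^rW_r(i)\big).
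$$
The next lemma is a disagreement percolation bound \cite{BM}, in random
cluster form \cite{Ne}.

\begin{lemma}\label{ldecay}
Fix the disorder and $r\ge1$. Let $x$ be the magnetization of $i$ in a
system that keeps the patterns of $B_{r-1}(i)$ and an arbitrary set
${\cal R}$ of other patterns. Then $|x-X_i^{r-1}|\le\omega_r(i)$. This
remains true if the uniform reference measure on the spins is replaced,
in both systems, by the same product measure.
\end{lemma}

\pf Multiply the Gibbs factor of each pattern $k$ by $e^{-\inf u}$, to
obtain a function $\psi_k(\si)\in[1,(1-\la)^{-1}]$. Give a pair
$(\si,A)$, where $A$ is a set of patterns called open, the weight
$\prod_{k\in A}(\psi_k(\si)-1)$. The marginal law of $\si$ is the Gibbs
measure. Given $\si$, the patterns are open independently, with
probabilities $1-1/\psi_k\le\la$. Hence a pattern is open with
probability at most $\la$ given the states of any other patterns. The
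same is true in the second system, where the patterns of ${\cal R}$ are
always closed.

Take independent uniform variables $V_k$ on $[0,1]$, and call $k$ active
if $V_k\le\la$. As long as possible, treat a new pattern that lies in
${\cal R}$ or shares a site with an active treated pattern. In each
system, declare it open if $V_k$ is less than its conditional probability
of being open, given the states already revealed in that system.

At the end, let ${\cal C}$ be the set of sites adjacent to an active
treated pattern. The open treated patterns involve only sites of
${\cal C}$. The untreated patterns involve no site of ${\cal C}$, and
they belong to both systems. So the spins outside ${\cal C}$ have the
same conditional law in both systems, and
$|x-X_i^{r-1}|\le2P(i\in{\cal C})$. If $i\in{\cal C}$, a self-avoiding
path whose patterns are all active joins $i$ to ${\cal R}$. It has at
least $2r-1$ edges, and a union bound over its first $2r-1$ edges ends
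the proof. \fin

\begin{lemma}\label{lmom}
Let $q\ge1$.
\begin{itemize}
\item[(a)] For each vertex $v$ and $r\ge0$, we have $\|b_r(v)\|_q\le KD^r$.
\item[(b)] For $1\le r\le R+1$, we have
$\|\omega_r(1)\|_q\le K((\la D)^r+N^{-2})\le K\ep^r$.
\item[(c)] Let $a(v)\ge0$ be a function of $(\cG,v)$ that is invariant
under relabelling of the sites and of the patterns. For a site $o$,
$$
\Big\|\sum_{v\in B_r(o)}a(v)\Big\|_q\le KD^r\max_v\|a(v)\|_{4q}.
$$
The same holds for a pattern $o$, with $K$ depending also on $\al$.
\end{itemize}
\end{lemma}

\pf (a) We may take $q\ge2$. The number of vertices at distance $2r$ from
$v$ is dominated by the generation size $Z_r$ of a branching process
whose offspring law has mean $MNp^2\le D$ and moments bounded in terms of
$\ga$. The Marcinkiewicz--Zygmund inequality, applied given $Z_r$, yields
$\|Z_{r+1}\|_q\le D\|Z_r\|_q+K\|Z_r\|_q^{1/2}$. Thus
$z_r=\max(1,D^{-r}\|Z_r\|_q)$ satisfies $z_{r+1}\le(1+KD^{-r/2})z_r$ and
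is bounded. Each odd level costs a further constant factor, and we sum
over the levels.

(b) Let $\Xi$ be the number of edges of $B_{R+1}(1)$ outside its breadth
first spanning tree. A self-avoiding path from $1$ in this ball is
determined by its endpoint and the extra edges it uses, because a tree
has no nonempty subgraph with all degrees even. So
$W_r(1)\le2^\Xi b_r(1)$. Given the spanning tree, $\Xi$ is dominated by a
${\rm Bin}(b_{R+1}(1)^2,p)$ variable. By (\ref{De}) there is $\kappa>0$
with $D^{2R}\le KN^{1-\kappa}$. Hence, for each fixed integer $s$,
$$
P(\Xi\ge s)\le\E\big(p\,b_{R+1}(1)^2\big)^s\le KN^{-\kappa s}.
$$
Taking $s\ge2q/\kappa$ gives the first inequality. The second follows
from (\ref{De}) and $\ep^{R-1}>1/N$.

(c) By the H\"older and Cauchy--Schwarz inequalities,
$$
\E\Big(\sum_{v\in B_r(o)}a(v)\Big)^q\le
\big(\E\,b_r(o)^{2q-1}\big)^{1/2}
\Big(\E\sum_{v\in B_r(o)}a(v)^{2q}\Big)^{1/2}.
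$$
Averaging over the sites $o$, the last expectation is at most
$$
\frac1N\sum_v\E\big[b_r(v)a(v)^{2q}\big]\le KD^r\max_v\|a(v)\|_{4q}^{2q},
$$
and (a) concludes. For a pattern, replace $1/N$ by $1/M$. \fin

We also need an adaptive form of the Efron--Stein inequality. An
{\it exploration} of a finite family of independent variables $(\xi_e)$
reads some of them one at a time. The next index, and the decision to
stop, are functions of the values already read.

\begin{lemma}\label{lexpl}
Let $J$ be the set of indices read by an exploration, and let $\cA$ be
the $\si$-field it generates. Let $Z$ and $Z_e$ be square integrable
functions of the family, where $Z_e$ does not depend on $\xi_e$. Then
$$
\Var\big(\E[Z\,|\,\cA]\big)\le\E\sum_{e\in J}(Z-Z_e)^2.
$$
\end{lemma}

\pf Let $\cF_n$ be generated by the first $n$ steps. The event that $e$
is read at step $n$ belongs to $\cF_{n-1}$, and on this event
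$\E[Z_e|\cF_n]=\E[Z_e|\cF_{n-1}]$ by independence. There, the $n$-th
increment of the martingale $\E[Z|\cF_n]$ equals that of
$\E[Z-Z_e|\cF_n]$, so its conditional second moment is at most
$\E[(Z-Z_e)^2|\cF_{n-1}]$. Sum over $n$ and $e$. \fin

\noindent{\bf Proof of Theorem \ref{tvar}:} By symmetry, the variance is
unchanged if $\{1,\dots,n\}$ is replaced by any set $I$ of $n$ sites.
Apply Lemma \ref{lexpl} to the exploration of the balls around $I$, with
$Z=S(f)$ and with $Z_e$ its value in the graph $\cG-e$. Only the edges
$e=(i,k)$ of $\cG$ contribute. Such an edge is read only if $I$ meets
$B_r(k)$, which holds for a fraction at most $nb_r(k)/N$ of the sets $I$.

Put $\Sigma(v)=\sum_{j\in B_r(v)}|f_j|$, and mark with a prime the
quantities computed in $\cG-e$. We have $f_j=f_j'$ unless $j\in B_r(k)$,
and the vertices of $B_r(k)$ lie in $B_r'(i)\cup B_r'(k)$. Therefore
$|Z-Z_e|\le\Sigma(k)+\Sigma'(i)+\Sigma'(k)$, and the variance is at most
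$$
\frac{3n}{N}\,\E\sum_{(i,k)\in\cG}\Big[b_r(k)\Sigma(k)^2+
\big(b_r'(i)+b_r'(k)\big)\big(\Sigma'(i)^2+\Sigma'(k)^2\big)\Big].
$$
For any $\Psi\ge0$ we have
$$
\E\big[\1_{\{e\in\cG\}}\Psi(\cG-e)\big]
=\frac{p}{1-p}\E\big[\1_{\{e\notin\cG\}}\Psi(\cG)\big]\le2p\,\E\Psi(\cG).
$$
Using this for the primed terms, we get the bound
$$
\frac{Kn}{N}\,\E\sum_va(v)\Sigma(v)^2,\quad\mbox{with}\quad
a(v)=b_1(v)b_r(v)+\frac1N\sum_{v'}b_r(v').
$$
Finally,
$$
\sum_va(v)\Sigma(v)^2\le\sum_{i\le N}|f_i|
\Big(\sum_{v\in B_r(i)}a(v)\Big)\sum_{j\in B_{2r}(i)}|f_j|.
$$
The theorem follows with $\Lambda_r=\sum_{v\in B_r(1)}a(v)$, whose
moments are bounded by Lemma \ref{lmom} (a) and (c). \fin

We record a consequence for Section \ref{lower}. Define a seminorm on
families by
$$
[f]^2=\Var(f_1)+N^{-1}\Var(S(f)).
$$

\begin{corollary}\label{cnorm}
If $f$ is $r$-local, then
$[f]\le KD^{2r}P(f_1\ne0)^{3/8}\,\|f_1\|_{48}$.
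\end{corollary}

\pf Theorem \ref{tvar} with $n=N$, and $\E f_1^2\le\cE_r(f)$, give
$[f]^2\le K\cE_r(f)$. Insert $\1_{\{f_1\ne0\}}$ in $\cE_r(f)$, apply
H\"older's inequality with exponents $4/3,12,12,12$, and use Lemma
\ref{lmom} (c). \fin

\section{Joint law of the magnetizations}\label{upper}

From here on, $K$ may also depend on $\al$. We first describe the limit
law of \cite{MRT} in terms of a tree. The root is a site, each site has a
Poisson$(\al\ga)$ number of patterns as children, and each pattern has a
Poisson$(\ga)$ number of sites as children. The edges carry independent
standard Gaussian weights. We write $\E_\infty$ for expectation on this
tree, and $b_r$, $W_r$ for the quantities attached to its root. The proof
of Lemma \ref{lmom} (a) applies, and $W_r\le b_r$.

Given a probability $\nu$ on $[-1,1]$, cut the tree at distance $2$, and
give the spins at that distance a product reference measure whose means
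are i.i.d.\ with law $\nu$. Let $T(\nu)$ be the law of the magnetization
of the root. This is the map $T$ of \cite[Section 3]{MRT}, and it is
weakly continuous. Summing out the spins from the leaves shows that
$T^r(\nu)$ is obtained in the same way from the tree cut at distance
$2r$. By Lemma \ref{ldecay},
\begin{equation}\label{tree}
d\big(T^r(\nu),T^{r-1}(\delta_0)\big)\le2\la^r\E_\infty W_r\le K\ep^r
\end{equation}
for every $\nu$. Hence $T^r(\delta_0)$ converges, and its limit
$\mu_{\al,\ga}$ is the unique fixed point of $T$.

\begin{theorem}\label{tup}
Under Hypothesis \ref{hyp} there is a constant $K=K(\al,\ga,u)$ such
that, for all $1\le m\le N$, one can find i.i.d.\ variables
$z_1,\dots,z_m$ of law $\mu_{\al,\ga}$ with
$$
\E\sum_{i\le m}|\langle\si_i\rangle-z_i|\le\frac{Km^{3/2}}{N}.
$$
\end{theorem}

\begin{remark}\label{rregion}
Let $U_\infty=\|u\|_\infty$. The hypotheses of \cite[Theorem 3.5]{MRT}
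include $\ga\le\ga_0$ and $C_0\,\al\ga_0^6U_\infty e^{2U_\infty}\le1$,
where the induction that closes the proof needs $C_0$ to be large. Since
$\la\le2U_\infty$ and $\al\le1$, any $C_0\ge2$ already implies Hypothesis
\ref{hyp}.
\end{remark}

The proof requires three lemmas. The first one deals with a single site.
Let $\mu_N$ be the law of $X_1$.

\begin{lemma}\label{lbias}
We have $d(\mu_N,\mu_{\al,\ga})\le K/N$.
\end{lemma}

\pf Fix $1\le r\le R$. Let $P_N$ be the law of the isomorphism class of
$B_r(1)$, and let $P_\infty$ be the corresponding law on the tree.
Consider an ordered tree of height at most $2r$, with $b$ vertices and
offspring numbers $n_v$. Suppose it has $b'$ patterns, $b''$ sites other
than the root, and $a$ sites at distance less than $2r$ from the root.
Its probability for the Poisson tree is
$$
e^{-\al\ga a-\ga b'}(\al\ga)^{b'}\ga^{b''}\Big/\prod_vn_v!\,.
$$
In $\cG$, with children ordered by their labels and $b\le\al N$, its
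probability is at least
$$
(1-p)^{\al Na+Nb'}\big((\al N-b)p\big)^{b'}\big((N-b)p\big)^{b''}
\Big/\prod_vn_v!\,.
$$
Since $(1-p)^N\ge e^{-\ga-\ga^2/N}$, the ratio of the two probabilities
is at least $1-Kb^2/N$. For a suitable $K$ this is trivially true when
$b>\al N$ as well. The weights have the same conditional law in both
models. Hence the Jordan decomposition $P_N-P_\infty=P^+-P^-$ satisfies
$P^-\le(Kb_r^2/N)P_\infty$. Moreover
$$
\E W_r(1)\le M^rN^{r-1}p^{2r-1}\le(\al\ga)^r\ga^{r-1}=\E_\infty W_r,
$$
so that $\int W_r\,dP^+\le\int W_r\,dP^-$.

Let $\phi$ be $1$-Lipschitz. By Lemma \ref{ldecay}, the increment
$\phi(X_1^r)-\phi(X_1^{r-1})$ is at most $2\la^rW_r(1)$ in absolute
value. Its expectations under $P_N$ and $P_\infty$ therefore differ by at
most
$$
4\la^r\int W_r\,dP^-\le\frac{K\la^r\E_\infty b_r^3}{N}
\le\frac{K(\la D^3)^r}{N}.
$$
We sum over $r\le R$, using $\la D^3<1$. By Lemmas \ref{ldecay} and
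\ref{lmom} (b) and by (\ref{tree}), the two remainders at level $R$ are
at most $K\ep^R\le K/N$. \fin

We now discretize. For $0\le r\le R$, set
$Y_i^r=\ep^r\lfloor\ep^{-r}X_i^r\rfloor$. This variable takes its values
in $\mathbb Y_r=\ep^r\mathbb Z\cap[-2,1]$, and $Y_i^0=0$. Lemmas
\ref{ldecay} and \ref{lmom} (b) give, for every $q$,
\begin{equation}\label{approx}
\|X_1-X_1^r\|_q+\|X_1-Y_1^r\|_q\le K\ep^r.
\end{equation}

Theorem \ref{tvar} will be applied to indicators of the values of $Y^r$,
so we must count the sites of $B_{2r}(1)$ that share the value $Y_1^r$.
They may be numerous where the law of $X_1$ is concentrated. We correct
for this with a weight. Fix $\theta\in(\ep,D^{-2})$ and, for
$1\le r\le R$, define
$$
w_r(y)=1+\sum_{l=0}^{r-1}\theta^{-l}P\big(|X_1^l-y|\le3\theta^l\big),
\qquad
\cN_r=\frac{1}{w_r(Y_1^r)}\sum_{j\in B_{2r}(1)}\1_{\{Y_j^r=Y_1^r\}}.
$$
An interval of length $6\theta^l$ contains at most $7\theta^l\ep^{-r}$
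points of $\mathbb Y_r$. Hence
\begin{equation}\label{sumw}
\sum_{y\in\mathbb Y_r}w_r(y)\le(4+7r)\ep^{-r}.
\end{equation}

\begin{lemma}\label{lcoll}
We have $\E\cN_r\le K$ for $1\le r\le R$.
\end{lemma}

\pf The site $j=1$ contributes at most $1$. Every other site of
$B_{2r}(1)$ is at distance $4l+2$ or $4l+4$ from $1$, for some
$0\le l<r$. Fix $l$, and call a site $j$ good if
$$
|X_j^l-Y_j^r|\le\theta^l\quad\mbox{and}\quad b_l(j)\le\sqrt N.
$$
Since $N\ge\ep^{-l}$, Markov's inequality, (\ref{approx}) and Lemma
\ref{lmom} (a) show that a site is bad with probability at most
$K(\ep/\theta)^{ql}+K(\ep D^2)^{ql/2}$. For $q$ large, this is at most
$K\theta^{2l}$. By exchangeability, the pairs $(1,j)$ with a bad member
contribute at most
\begin{equation}\label{bad}
2\,\E\big[b_{2l+2}(1)\1_{\{1\ {\rm is\ bad}\}}\big]\le K(D^2\theta)^l.
\end{equation}

Put $\chi(x)=P(|X_1^l-x|\le2\theta^l)$. If the sites $1$ and $2$ are
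good, then $w_r(Y_1^r)\ge\theta^{-l}\chi(X_1^l)$, and
$$
\frac{\1_{\{Y_2^r=Y_1^r\}}}{w_r(Y_1^r)}\le\Psi:=
\1_{\{|X_1^l-X_2^l|\le2\theta^l\}}
\min\Big(1,\frac{\theta^l}{\chi(X_1^l)}\Big).
$$
The variable $\Psi$ depends only on $B_l(1)$ and $B_l(2)$. At the
distances under consideration these balls are disjoint, and they are
joined by a path of two or four edges belonging to neither of them. Given
the balls, such a path exists with probability at most
$$
b_l(1)b_l(2)(Mp^2+M^2Np^4)\le Kb_l(1)b_l(2)/N.
$$

Next, prescribing the labelled graph $B_l(i)$ amounts to prescribing the
$\ga_{j,k}$ for the pairs with an endpoint within distance $2l-1$ of $i$.
For two disjoint balls with at most $\sqrt N$ vertices each, at most $N$
pairs are prescribed twice, and always with the value $0$. On such pairs
of balls, the joint law is thus at most $(1-p)^{-N}\le K$ times the
product of the marginal laws.

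Let $\tilde\E$ denote expectation for independent balls. By the
definition of $\chi$ we have $\tilde\E\Psi\le\theta^l$. Summing over
$j\ne1$, and using H\"older's inequality with $\Psi\le1$, we see that the
good pairs contribute at most
\begin{equation}\label{good}
K\,\tilde\E\big[\Psi\,b_l(1)b_l(2)\big]\le K\big(D^2\theta^{1-1/q}\big)^l.
\end{equation}
For $q$ large, both (\ref{bad}) and (\ref{good}) are summable in $l$.
\fin

Let $Q_r(y)$ be the conditional law of $X_1$ given $Y_1^r=y$. Let $F$ be
a function on $[-1,1]^m$ that is $1$-Lipschitz for the $\ell^1$ distance,
and put
$$
\Phi_r=\E\int F\,d\big(Q_r(Y_1^r)\otimes\cdots\otimes Q_r(Y_m^r)\big).
$$
Thus $\Phi_r$ keeps the true joint law of the $Y_i^r$ and resamples
everything else independently. The next lemma bounds the cost of one
scale.

\begin{lemma}\label{lscale}
There is $\tau<1$, depending only on $D$ and $\ep$, such that for
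$m\le N/2$ and $1\le r\le R$,
$$
|\Phi_r-\Phi_{r-1}|\le K\sqrt r\,\tau^r\,\frac{m^{3/2}}{N}.
$$
\end{lemma}

\pf Set $L_i=(Y_i^{r-1},Y_i^r)$. Let $\pi$ be the law of $L_1$, and let
$c=(y,y')$ range over its support. Define
$\rho_r(y)=\int|x-y|\,Q_r(y)(dx)$ and
$$
\delta(c)=1+\ep^{-r}\big(\rho_{r-1}(y)+|y-y'|+\rho_r(y')\big).
$$
Then $d(Q_{r-1}(y),Q_r(y'))\le\ep^r\delta(c)$. By (\ref{approx}) and
Jensen's inequality, $\|\delta(L_1)\|_q\le K$ for every $q$.

Replace the factors $Q_{r-1}(Y_i^{r-1})$ by $Q_r(Y_i^r)$ one at a time.
The $i$-th replacement changes the integral by a quantity
$h_i(L_i,(L_j)_{j\le m,\,j\ne i})$, with $|h_i(c,\cdot)|\le\ep^r\delta(c)$.
Both $Q_{r-1}(Y_1^{r-1})$ and $Q_r(Y_1^r)$ have mean $\mu_N$, so
$\sum_c\pi(c)h_i(c,\cdot)=0$. Conditioning on the other $L_j$ and using
exchangeability, we obtain
\begin{equation}\label{chain}
|\Phi_r-\Phi_{r-1}|\le m\ep^r\sum_c\delta(c)s_c,\qquad
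s_c=\big\|P(L_m=c\,|\,L_1,\dots,L_{m-1})-\pi(c)\big\|_2.
\end{equation}

To estimate $s_c$, let $f_j^c=\1_{\{L_j=c\}}$, which is $r$-local. Put
$n=m-1$ and $S_n=\sum_{j\le n}(f_j^c-\pi(c))$, and define $S_N$ in the
same way. By exchangeability,
$$
(N-n)\big(P(L_m=c\,|\,L_1,\dots,L_n)-\pi(c)\big)
=\E[S_N\,|\,L_1,\dots,L_n]-S_n.
$$
By Theorem \ref{tvar}, the first term on the right has second moment at
most $Kn\cE_r(f^c)$. The same bound holds for the second term, because
$$
\E S_n^2\le n\pi(c)+\frac{n^2}{N^2}\E S_N^2,\qquad
\pi(c)\le\cE_r(f^c),\qquad \E S_N^2\le KN\cE_r(f^c).
$$
Hence $s_c^2\le KmN^{-2}\cE_r(f^c)$, and the Cauchy--Schwarz inequality
gives
$$
\sum_c\delta(c)s_c\le\frac{K\sqrt m}{N}
\Big(\sum_c\frac{w_r(y')}{\delta(c)^2}\Big)^{1/2}
\Big(\sum_c\frac{\delta(c)^4\cE_r(f^c)}{w_r(y')}\Big)^{1/2}.
$$
For fixed $y'$ we have
$\sum_y\delta(c)^{-2}\le\sum_y(1+\ep^{-r}|y-y'|)^{-2}\le K$. So the first
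sum is at most $Kr\ep^{-r}$, by (\ref{sumw}). The second sum is at most
$$
\E\big[\delta(L_1)^4\Lambda_r\cN_r\big]\le(\E\cN_r)^{1-1/q}
\Big(\E\big[\delta(L_1)^{4q}\Lambda_r^q\,\cN_r\big]\Big)^{1/q}
\le KD^{2r(1+1/q)},
$$
by Lemma \ref{lcoll} and $\cN_r\le b_{2r}(1)$. Inserting these bounds in
(\ref{chain}) proves the lemma with $\tau^2=\ep D^{2+2/q}$, which is less
than $1$ for $q$ large. \fin

\noindent{\bf Proof of Theorem \ref{tup}:} Suppose first that $m\le N/2$.
We have $\Phi_0=\int F\,d\mu_N^{\otimes m}$, and (\ref{approx}) gives
$$
|\Phi_R-\E F(X_1,\dots,X_m)|\le2m\,\E|X_1-Y_1^R|\le Km/N.
$$
Sum the bounds of Lemma \ref{lscale} over $r$ and take the supremum over
$F$. Kantorovich duality and Lemma \ref{lbias} then yield
$\cD(N,m)\le Km^{3/2}/N$.

Suppose now that $m>N/2$. For a vector $x$ of any length, put
$$
A(x)=\int_{-1}^1\Big|\sum_i\big(\1_{\{x_i\le y\}}
-\mu_{\al,\ga}([-1,y])\big)\Big|\,dy.
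$$
This function is $1$-Lipschitz and subadditive under concatenation, and
its mean under $\mu_{\al,\ga}^{\otimes n}$ is at most $\sqrt n$. Cut
$X=(X_1,\dots,X_m)$ into three blocks of length at most $N/2$. The first
case gives $\E A(X)\le K\sqrt N$.

Take $Z\sim\mu_{\al,\ga}^{\otimes m}$ and match the coordinates of $X$
and $Z$ in increasing order. This matching costs at most $A(X)+A(Z)$. If
the matched pairs are listed in a uniformly random order, we get a
coupling of the two laws, since both are exchangeable. Thus
$\cD(N,m)\le K\sqrt N\le Km^{3/2}/N$. \fin

\section{Optimality of the rate}\label{lower}

It remains to show that Theorem \ref{tup} cannot be improved, in any
range of $m\ge2$.

\begin{theorem}\label{tlow}
Let $\ga>0$, and let $u_0$ be bounded, continuous and not even. There is
$c_0=c_0(u_0,\ga)>0$ with the following property. Let $u=\beta u_0$, with
$\al,\beta\in(0,1]$ and $\al\beta\le c_0$. Then Hypothesis \ref{hyp}
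holds, and there are $c>0$ and $N_0$ such that
$$
d\big(\cL(X_1,\dots,X_m),\nu_1\otimes\cdots\otimes\nu_m\big)
\ge\frac{c\,m^{3/2}}{N}
$$
for all $N\ge N_0$, all $2\le m\le N$ and all probabilities
$\nu_1,\dots,\nu_m$ on $[-1,1]$. In particular, $\cD(N,m)\to0$ if and
only if $m=o(N^{2/3})$, and $\cD(N,N)\asymp\sqrt N$.
\end{theorem}

\begin{remark}
If $u$ is even, all the magnetizations vanish. For the unbounded
potential $u(x)=\beta x$, the variables
$X_i=\tanh(\beta\sum_kg_{i,k}\ga_{i,k})$ are exactly independent. So
neither restriction on $u_0$ can simply be dropped. We do not know
whether the lower bound holds for every non-even $u$ under Hypothesis
\ref{hyp} alone.
\end{remark}

For an exchangeable family $f$, set
$$
\Gamma_N(f)=(N-1)\Cov(f_1,f_2)=N^{-1}\Var(S(f))-\Var(f_1),
$$
and write $\phi(X)$ for the family $(\phi(X_i))_{i\le N}$. Theorem
\ref{tlow} follows from Theorem \ref{tup} and the next two propositions,
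after dividing the function $\phi$ of the second by its Lipschitz
constant.

\begin{proposition}\label{pdist}
Under Hypothesis \ref{hyp} there is $c>0$ such that, for every
$1$-Lipschitz $\phi$, all $2\le m\le N$ and all $\nu_1,\dots,\nu_m$,
$$
d\big(\cL(X_1,\dots,X_m),\nu_1\otimes\cdots\otimes\nu_m\big)
\ge c\,\Gamma_N(\phi(X))^2\,\frac{m^{3/2}}{N}.
$$
\end{proposition}

\pf The left side is at least $\sum_id(\mu_N,\nu_i)$. By the triangle
inequality, it is therefore at least half the distance from
$\cL(X_1,\dots,X_m)$ to $\mu_N^{\otimes m}$. That distance is
nondecreasing in $m$. So we may assume $\nu_i=\mu_N$ and $m\le N/2$.

\medskip

\noindent{\it Step 1: Removing one pattern.} A superscript $(k)$ will
mean that the edges of pattern $k$ are deleted. Put
$\Delta_k=\sum_i|X_i-X_i^{(k)}|$. In both systems, write
$$
X_i=\sum_{r=1}^R(X_i^r-X_i^{r-1})+(X_i-X_i^R).
$$
The $r$-th increment is the same in the two systems unless $i\in B_r(k)$.
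Deleting edges cannot increase $W_r(i)$, so Lemma \ref{ldecay} gives
$$
\Delta_k\le2\sum_{r=1}^R\sum_{i\in B_r(k)}\omega_r(i)
+2\sum_{i\le N}\omega_{R+1}(i).
$$
By Lemma \ref{lmom}, $\|\Delta_k\|_4\le K\sum_r(D\ep)^r+KN\ep^R\le K$.

Let $Z$ be a function of the disorder, and reveal the patterns in turn.
The $k$-th martingale increment of $Z$ equals that of $Z-Z^{(k)}$, so
Burkholder's inequality gives
\begin{equation}\label{burk}
\|Z-\E Z\|_q^2\le K\sum_{k\le M}\|Z-Z^{(k)}\|_q^2,\qquad q=2,4.
\end{equation}
Consequently, for real or complex Lipschitz functions $\psi$ and $\psi'$,
\begin{equation}\label{conc}
\begin{gathered}
\big\|S(\psi(X))-\E S(\psi(X))\big\|_4\le K\,\Lip(\psi)\sqrt N,\\
\big|\Cov(\psi(X_1),\psi'(X_2))\big|\le K\,\Lip(\psi)\Lip(\psi')/N,
\end{gathered}
\end{equation}
where the second bound follows from the first by exchangeability. In
particular $\Gamma:=\Gamma_N(\phi(X))$ satisfies $|\Gamma|\le K$.

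\medskip

\noindent{\it Step 2: Adding one site.} Put $\xi_j=\phi(X_j)-\E\phi(X_1)$
and $S_n=\sum_{j\le n}\xi_j$. For $t>0$, let $a=\E e^{\imath t\xi_1}$ and
$\zeta_j=e^{\imath t\xi_j}-a$. We claim that, for $1\le n\le N/2$,
\begin{equation}\label{onestep}
\Big|\E\big[e^{\imath tS_n}\zeta_{n+1}\big]+\frac{t^2n\Gamma}{N-1}\Big|
\le\frac{Kt^3n^{3/2}}{N}.
\end{equation}
Let $\Theta(x)=e^{\imath tx}-1-\imath tx$, so that
$|\Theta(x)|\le t^2x^2/2$ and $|\Theta'(x)|\le t^2|x|$. Since
$\zeta_j=\imath t\xi_j+\Theta(\xi_j)-\E\Theta(\xi_j)$ and $|\xi_j|\le2$,
(\ref{conc}) gives
$$
\E[(1+\imath tS_n)\zeta_{n+1}]=-\frac{t^2n\Gamma}{N-1}+O(t^3n/N).
$$
It remains to bound $\E[\Theta(S_n)\zeta_{n+1}]$. Let $I$ be a uniform
set of $n$ sites, independent of the disorder, and let $\E_I$ average
over $I$ only. Put $S_I=\sum_{j\in I}\xi_j$, $\bar\xi=S_N/N$ and
$\bar\Theta=\E_I\Theta(S_I)$. By exchangeability,
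\begin{equation}\label{split}
(N-n)\,\E[\Theta(S_n)\zeta_{n+1}]
=\E\Big[\bar\Theta\sum_{j\le N}\zeta_j\Big]
-\E\Big[\Theta(S_n)\sum_{j\le n}\zeta_j\Big].
\end{equation}
The mean of a convex function of a sample sum is no larger without
replacement than with replacement \cite[Theorem 4]{H}. So
$\E_I(S_I-n\bar\xi)^4\le Kn^2$. Together with (\ref{conc}), this gives
$\|S_n\|_4\le K\sqrt n$. Also $\|\sum_{j\le n}\zeta_j\|_2\le Kt\sqrt n$
by (\ref{conc}). The last term of (\ref{split}) is thus $O(t^3n^{3/2})$.

A uniform set conditioned to contain $i$ is obtained from $I$ by at most
one exchange. Hence $\E_I[\,|S_I|\,|\,i\in I]\le K\sqrt n+n|\bar\xi|$.
Keeping the same centering constant in $\xi_j^{(k)}$, we deduce that
\begin{align*}
|\bar\Theta-\bar\Theta^{(k)}|
&\le t^2\,\E_I\Big[(|S_I|+\Delta_k)\sum_{i\in I}|X_i-X_i^{(k)}|\Big]\\
&\le\frac{t^2n}{N}\,\Delta_k\big(K\sqrt n+n|\bar\xi|+\Delta_k\big).
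\end{align*}
The $L^2$ norm of this quantity is at most $Kt^2n^{3/2}/N$. By
(\ref{burk}), $\|\bar\Theta-\E\bar\Theta\|_2\le Kt^2n^{3/2}/\sqrt N$. The
sum $\sum_{j\le N}\zeta_j$ is centered, with norm at most $Kt\sqrt N$. So
the first term on the right of (\ref{split}) is also $O(t^3n^{3/2})$,
which proves (\ref{onestep}).

\medskip

\noindent{\it Step 3: Conclusion.} Take $t=s/\sqrt m$ with $0<s\le1$.
Then $|a|\le1$ and $|1-a^j|\le2s^2$ for $j\le m$. From the identity
$$
\E e^{\imath tS_m}-a^m=\sum_{n=1}^{m-1}a^{m-1-n}\,
\E\big[e^{\imath tS_n}\zeta_{n+1}\big]
$$
and (\ref{onestep}), we get a constant $K_1\ge|\Gamma|$ such that
$$
|\E e^{\imath tS_m}-a^m|\ge\frac{s^2m}{N}\Big(\frac{|\Gamma|}{4}-K_1s\Big).
$$
The left side is at most $t\,d(\cL(X_1,\dots,X_m),\mu_N^{\otimes m})$. If
$\Gamma\ne0$, the choice $s=|\Gamma|/(8K_1)$ ends the proof. \fin

\begin{proposition}\label{pcov}
Let $\ga$ and $u_0$ be as in Theorem \ref{tlow}. There is $c_0>0$ such
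that, if $u=\beta u_0$ with $\al,\beta\in(0,1]$ and $\al\beta\le c_0$,
then Hypothesis \ref{hyp} holds and some Lipschitz function $\phi$
satisfies
$$
\limsup_{N\to\infty}\Gamma_N(\phi(X))\le-\al\ga^2/2.
$$
\end{proposition}

\pf We first make the constants uniform. If $\al\ga^2\le1$, define $D$ by
$D^{-4}=1-e^{-\osc(u_0)}$. Otherwise take $D=1+\ga^2$. In the second case
$\la\le\beta\,\osc(u_0)\le c_0\ga^2\osc(u_0)$. So $\la\le D^{-4}$ in both
cases if $c_0$ is small, and then Hypothesis \ref{hyp} and (\ref{De})
hold with $\ep=D^{-3}$. The constants of Section \ref{local} used below
thus depend only on $u_0$ and $\ga$, as does every $K$ in this proof.

\medskip

\noindent{\it Step 1: A single pattern.} Set
$$
s=\frac12\sup_x\big(u_0(x)-u_0(-x)\big)>0,\qquad
\vartheta=\big(1+e^{-\osc(u_0)}\big)^{-1}<1.
$$
Consider $n$ spins with Gibbs weight
$\exp\beta u_0(\sum_{i\le n}g_i\si_i)$, the $g_i$ being independent
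standard Gaussians. Write their magnetizations as $\tanh(\beta\eta_i^n)$.
We claim that
\begin{equation}\label{support}
|\eta_i^n|\le s,\qquad\mbox{and}\qquad
\eta_1^n+\eta_2^n\le(1+\vartheta)s\quad\mbox{if }n\ge2.
\end{equation}
Indeed, the weights of $\si$ and $-\si$ differ by a factor at most
$e^{2\beta s}$. Hence
$|\langle\varphi\rangle|\le\tanh(\beta s)\langle|\varphi|\rangle$ for
every odd function $\varphi$ of the spins, which gives the first bound.
The event $\{\si_1=\si_2\}$ has Gibbs probability at most $\vartheta$, so
by concavity
$$
\langle\si_1\rangle+\langle\si_2\rangle\le2\vartheta\tanh(\beta s)
\le2\tanh(\vartheta\beta s).
$$
Thus $\min(\eta_1^n,\eta_2^n)\le\vartheta s$, which gives the second
bound.

Now let $n$ be an independent Poisson$(\ga)$ variable. For $t>0$, put
$$
a_1=\E\big[e^{t\eta_1^{n+1}}-1\big],\qquad
a_2=\E\big[(e^{t\eta_1^{n+2}}-1)(e^{t\eta_2^{n+2}}-1)\big].
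$$
By (\ref{support}), $a_2\le e^{t(1+\vartheta)s}+1$. Fix $s'$ with
$(1+\vartheta)s/2<s'<s$. The variable $\eta_1^1=(u_0(g_1)-u_0(-g_1))/2$
does not depend on $\beta$, and by continuity it exceeds $s'$ with
positive probability. Moreover
$a_1\ge e^{-\ga}P(\eta_1^1>s')e^{ts'}-1$. We can therefore fix
$t=t(u_0,\ga)$ such that
\begin{equation}\label{gap}
a_1>0\quad\mbox{and}\quad a_2-a_1^2\le-1,\qquad\mbox{for all }\beta\in(0,1].
\end{equation}

\medskip

\noindent{\it Step 2: The sum of the single pattern fields.} For an edge
$(i,k)$ of $\cG$, let $\tanh(\beta\eta_{i,k})$ be the magnetization of
$i$ when only pattern $k$ is kept. Put $\eta_{i,k}=0$ for the other
pairs, and define the $1$-local families
$$
h_i=\sum_{k\le M}\eta_{i,k},\qquad f_i=e^{th_i}.
$$
Let $V_i=e^{t\eta_{i,1}}-1$. By Poisson approximation,
$\E V_1=p(a_1+o(1))$ and $\E V_1V_2=p^2(a_2+o(1))$. The patterns are
independent, so
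$$
\Cov(f_1,f_2)=(1+2\E V_1+\E V_1V_2)^M-(1+\E V_1)^{2M}.
$$
The mean value theorem and (\ref{gap}) give
\begin{equation}\label{limcov}
\lim_{N\to\infty}\Gamma_N(f)=\al\ga^2e^{2\al\ga a_1}(a_2-a_1^2)\le-\al\ga^2.
\end{equation}
Let $n_1\sim{\rm Bin}(M,p)$ be the degree of site $1$. Then
$|h_1|\le sn_1$, whence
$\Var(f_1)\le\E(f_1-1)^2\le\E e^{2tsn_1}-1\le K\al$. For large $N$ it
follows that
\begin{equation}\label{normf}
[f]^2=2\Var(f_1)+\Gamma_N(f)\le K\al.
\end{equation}

\medskip

\noindent{\it Step 3: Comparison with the magnetizations.} For $A\ge s$,
put
$$
\psi(h)=e^{t\max(-A,\min(h,A))},\qquad
\phi(x)=\psi\big(\beta^{-1}\tanh^{-1}x\big).
$$
Then $\Lip(\phi)\le K_A/\beta$, where $K_A$ depends only on $A$, $u_0$
and $\ga$. Write
\begin{align*}
\phi(X_i)-f_i={}&\big(\psi(h_i)-f_i\big)+\big(\phi(X_i^1)-\psi(h_i)\big)\\
&+\sum_{r=2}^R\big(\phi(X_i^r)-\phi(X_i^{r-1})\big)
+\big(\phi(X_i)-\phi(X_i^R)\big).
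\end{align*}
We bound the seminorms of the first three parts by Corollary \ref{cnorm}.

At $i=1$, the first part is at most $e^{tsn_1}\1_{\{sn_1>A\}}$ in
absolute value. It vanishes unless $n_1\ge2$, an event of probability at
most $\al^2\ga^2$. Its seminorm is thus at most $\al^{3/4}\kappa(A)$,
where $\kappa(A)$ does not depend on $\al,\beta,N$ and tends to $0$ as
$A\to\infty$.

If $B_1(1)$ is a tree, then $X_1^1=\tanh(\beta h_1)$. So the second part,
which is bounded, is nonzero with probability at most $M^2Np^4=O(1/N)$.
Its seminorm tends to $0$.

The $r$-th term of the third part is at most $K_A\beta^{-1}\omega_r(1)$
in absolute value. It vanishes unless $W_2(1)\ge1$, an event of
probability at most $\al^2\ga^3$. For $r\ge2$ we have
$(\la D)^r\le K\beta^2\ep^r$. By Lemma \ref{lmom} (b), the seminorm of
the third part is at most
$$
K_A\,\al^{3/4}\beta^{-1}\sum_{r=2}^RD^{2r}\big(\beta^2\ep^r+N^{-2}\big)
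\le K_A\,\al^{3/4}\beta+o(1).
$$

The seminorm of the last part is at most
$\sqrt{N+1}\,\|\phi(X_1)-\phi(X_1^R)\|_2$, which tends to $0$ by
(\ref{approx}). Since $\al^{1/4}\beta\le c_0^{1/4}$, we have shown that
$$
\limsup_{N\to\infty}\,[\phi(X)-f]\le\sqrt\al\,
\big(\kappa(A)+K_Ac_0^{1/4}\big).
$$
Finally, the Cauchy--Schwarz inequality gives
$$
|\Gamma_N(\phi(X))-\Gamma_N(f)|\le[\phi(X)-f]\,\big(2[f]+[\phi(X)-f]\big).
$$
Choose $A$ large and then $c_0$ small. By (\ref{normf}), the upper limit
of the right side is then at most $\al\ga^2/2$, and (\ref{limcov})
completes the proof. \fin

\end{document}
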